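# Universality of Data Augmentation Without the Chain Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the universality theorem of Huang, Orbanz and Austern for data augmentation, with the same hypotheses and the same constants. The original proof differentiates the composition of a test function and an estimator three times, using a multivariate Faà di Bruno formula. Here the composition is never differentiated. A difference of squares splits the error of one Lindeberg replacement into three pieces, which are the three terms of the bound. The same argument yields the generalized theorem and the variance bound, applies to non-smooth estimators, and removes a factor $d^9$ from the rate for ridge regression.

## 1. Introduction

Data augmentation turns each of $n$ observations into $k$ randomly transformed copies. Copies of the same observation are dependent, so the augmented sample consists of $n$ independent blocks of size $k$. Huang, Orbanz and Austern [9] show that a sufficiently stable estimator $f$ is sensitive only to the mean and covariance of these blocks. Their main theorem bounds the change in $\mathbb E\,h(f(\text{data}))$, for a smooth test function $h$, when the blocks are replaced by surrogates with the same two moments.

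Bounds of this kind go back to Lindeberg [11], who replaces the variables one at a time. For sums, and more generally for multilinear polynomials [12, 13], the statistic is affine in the variable being replaced, and it suffices to expand $h$. General polynomials can be reduced to that case [8]. For an arbitrary smooth statistic, Chatterjee [1, 2] instead expands the composition $h\circ f$; see [5, 10] for variants with integral remainders. The statements in [1, 2, 5, 10] concern scalar variables. The proof in [9, Appendix D] carries Chatterjee's argument over to blocks, and is the only proof of the theorem we know of. More recent work on augmented data uses continuous interpolation, under different stability conditions [7].

We show that the argument for the affine case already proves the general theorem, once one algebraic identity is added. Expanding $h$ around a leave-one-out value is not a new idea. It is the method of Mossel, O'Donnell and Oleszkiewicz [12], and it has been used for particular non-linear statistics, for instance for random matrices [4] and, at lower order, for random feature models [6]. Substituting one Taylor polynomial into another is likewise standard calculus. Our contribution is an arrangement of the error terms that gives the bound of [9] exactly.

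### 1.1. A non-technical overview

Suppose for the moment that $f$ is real-valued. Fix all blocks but one, and call that block $V$. Let $a$ be the value of $f$ at $V=0$, and $a+\Delta$ its actual value. Let $L$ and $Q$ be the parts of $\Delta$ that are linear and quadratic in $V$. Up to a cubic error, $h(a+\Delta)-h(a)$ equals

$$
h'(a)\Delta+\tfrac12h''(a)\Delta^2
=\underbrace{h'(a)(L+Q)+\tfrac12h''(a)L^2}_{\text{polynomial of degree}\,\le\,2\text{ in }V}
+\tfrac12h''(a)(\Delta+L)(\Delta-L)+h'(a)(\Delta-L-Q).
$$

The polynomial has the same expectation for data and surrogates, so it cancels. The cubic error and the last two terms are all of order $\|V\|^3$, and each gives one term of the bound.

**What becomes simpler.**

**1) No derivatives of the composition.** The original proof computes the second and third derivative tensors of $h\circ f$ by a Faà di Bruno formula adapted from [3]. It then uses three further lemmas to bound their suprema in terms of $f$ and $h$. The identity above replaces this part of the proof.

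**2) The two functions are treated separately.** Smoothness of $f$ serves only to bound the increments in the display, and the first two derivatives of $h$ are needed only at the single point $a$. Variances and non-smooth estimators therefore take a few additional lines each.

**What stays the same.** The proof is still a Lindeberg argument, and it still uses Taylor's and Hölder's inequalities. The order of replacement is built into the statement of the theorem, whose stability terms are defined along it.

**Structure of the article.** Section 2 fixes notation, Section 3 states the theorem and its variants, and Section 4 treats ridge regression. The complete proof of the main theorem is Appendix A.2, and it uses nothing from the other appendices.

## 2. Definitions

The setting is that of [9].

**Data and augmentation.** Let $\mathcal D\subseteq\mathbb R^d$ be convex, with $0\in\mathcal D$. The observations $X_1,\dots,X_n$ are i.i.d. in $\mathcal D$. The transformations $\phi_{ij}:\mathcal D\to\mathcal D$, for $i\le n$ and $j\le k$, are i.i.d. and independent of the observations. The augmented sample $\mathcal Y=(Y_1,\dots,Y_n)$ consists of the i.i.d. blocks

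$$
Y_i:=(\phi_{i1}X_i,\dots,\phi_{ik}X_i)\in\mathcal D^k .
$$

**Covariance structure.** Put $\Sigma_{11}:=\operatorname{Var}[\phi_{11}X_1]$ and $\Sigma_{12}:=\operatorname{Cov}[\phi_{11}X_1,\phi_{12}X_1]$. The $k$ entries of a block are exchangeable, so

$$
\mathbb EY_i=\mathbf 1_{k\times1}\otimes\mathbb E[\phi_{11}X_1],\qquad
\operatorname{Var}Y_i=I_k\otimes\Sigma_{11}+(\mathbf 1_{k\times k}-I_k)\otimes\Sigma_{12}.
$$

Surrogates are i.i.d. blocks $\mathcal Z=(Z_1,\dots,Z_n)$ in $\mathcal D^k$, not necessarily Gaussian, with

$$
\mathbb EZ_i=\mathbb EY_i\qquad\text{and}\qquad\operatorname{Var}Z_i=\operatorname{Var}Y_i .\tag{1}
$$

As in the original proof, the pairs $(Y_i,Z_i)$ are independent across $i$. No quantity in the statements below depends on how $Y_i$ is coupled to $Z_i$, so we take all $2n$ blocks to be independent.

**Norms.** For a vector, matrix or tensor, $\|\cdot\|$ is the Euclidean norm of its entries, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. We write $T[v_1,\dots,v_r]$ for a tensor applied to $r$ vectors. By Cauchy–Schwarz, its norm is at most $\|T\|\|v_1\|\cdots\|v_r\|$.

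**Measuring noise stability.** An estimator is a function $f=(f_1,\dots,f_q):\mathcal D^{nk}\to\mathbb R^q$, and $D_i^r$ denotes the $r$th derivative in its $i$th block. Let

$$
W_i(v):=(Y_1,\dots,Y_{i-1},v,Z_{i+1},\dots,Z_n).
$$

With $[0,V]$ the segment from $0$ to $V$, set

$$
\alpha_{r;m}:=\sum_{s\le q}\ \max_{i\le n}\ \max_{V\in\{Y_i,Z_i\}}
\Big\|\sup_{w\in[0,V]}\|D_i^rf_s(W_i(w))\|\Big\|_{L_m},
\qquad \alpha_r:=\alpha_{r;6}.
$$

For a test function $h:\mathbb R^q\to\mathbb R$, let $\gamma_r:=\sup_y\|\partial^rh(y)\|$, and define

$$
\lambda(n,k):=\gamma_3\alpha_1^3+3\gamma_2\alpha_1\alpha_2+\gamma_1\alpha_3 .
$$

**Moment conditions.** The moment terms are

$$
c_X:=\tfrac16\sqrt{\mathbb E\|\phi_{11}X_1\|^6},\qquad
c_Z:=\tfrac16\sqrt{\mathbb E\big[(\|Z_1\|^2/k)^3\big]} .
$$

The constants that appear in a given bound are understood to be finite.

## 3. Theoretical results

The following is Theorem 1 of [9].

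**Theorem 1** (Main result). *Let $f:\mathcal D^{nk}\to\mathbb R^q$ and $h:\mathbb R^q\to\mathbb R$ be three times differentiable, and let the surrogates satisfy (1). Then*

$$
\big|\mathbb Eh(f(\mathcal Y))-\mathbb Eh(f(\mathcal Z))\big|\ \le\ nk^{3/2}\lambda(n,k)\,(c_X+c_Z).
$$

The proof also allows the covariances to differ, and some of the $L_6$ norms to be weakened.

**Theorem 2** (Main result, generalized). *In the setting of Theorem 1, replace (1) by the single condition $\mathbb EZ_i=\mathbb EY_i$. Then*

$$
\big|\mathbb Eh(f(\mathcal Y))-\mathbb Eh(f(\mathcal Z))\big|
\le\tfrac n2\,\lambda_1\|\operatorname{Var}Y_1-\operatorname{Var}Z_1\|+nk^{3/2}\lambda_2\,(c_X+c_Z),
$$

*where $\lambda_1:=\gamma_2\alpha_{1;2}^2+\gamma_1\alpha_{2;1}$ and $\lambda_2:=\gamma_3\alpha_{1;6}^3+3\gamma_2\alpha_{1;4}\alpha_{2;4}+\gamma_1\alpha_{3;2}$.*

The generalized theorem in [9, Appendix A.1] is the case $\operatorname{Var}Y_1-\operatorname{Var}Z_1=\delta I_k\otimes(\Sigma_{11}-\Sigma_{12})$, where $c_Z$ is the moment term used in its proof. In that case the first summand equals $\frac12\delta nk^{1/2}\lambda_1\|\Sigma_{11}-\Sigma_{12}\|$.

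A quadratic test function gives the variance bound of [9, Corollary 2], with one coefficient reduced from $6$ to $4$.

**Corollary 3** (Convergence of variance). *For $f$ and $\mathcal Z$ as in Theorem 1,*

$$
\|\operatorname{Var}f(\mathcal Y)-\operatorname{Var}f(\mathcal Z)\|
\le nk^{3/2}(4\alpha_0\alpha_3+6\alpha_1\alpha_2)(c_X+c_Z).
$$

Since the argument works with increments, a version of it holds without any derivatives of $f$.

**Proposition 4** (Non-smooth estimators). *Let $h$ and $\mathcal Z$ be as in Theorem 1, and let $f$ be measurable. For each $i$, let $J_i$ be a $q\times kd$ matrix that is a measurable function of $W_i(0)$. Suppose that, for all $i$ and $V\in\{Y_i,Z_i\}$, the increment $\Delta=f(W_i(V))-f(W_i(0))$ almost surely satisfies*

$$
\|\Delta\|\le\varepsilon_1,\qquad\|J_iV\|\le\varepsilon_1,\qquad\|\Delta-J_iV\|\le\varepsilon_2
$$

*for constants $\varepsilon_1,\varepsilon_2$. Then*

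$$
\big|\mathbb Eh(f(\mathcal Y))-\mathbb Eh(f(\mathcal Z))\big|
\le 2n\big(\tfrac16\gamma_3\varepsilon_1^3+\gamma_2\varepsilon_1\varepsilon_2+\gamma_1\varepsilon_2\big).
$$

**Remark 1** (Comments on the main theorem). *(i) Regularity.* Third derivatives need not be continuous, and $f$ is expanded only along the segments that appear in $\alpha_r$.

*(ii) Domains.* The proof refers to the observations only through the blocks $Y_i$. The transformations may therefore map any other space into $\mathcal D$, as is permitted in [9, Appendix A.1].

## 4. Ridge regression

This example shows that increments can be easier to estimate than derivative tensors. Following [9, Section 5], represent a covariate $x\in\mathbb R^d$ and a response $y\in\mathbb R^p$ by the pair $(xx^\top,xy^\top)$. Fix $K\ge1$, and suppose that augmented data and surrogates take values in

$$
\mathcal D_K:=\{(S,T)\in\mathbb R^{d\times d}\times\mathbb R^{d\times p}:\ S\succeq0,\ \|S\|\le K,\ \|T\|\le K\}.
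$$

For a penalty $\rho>0$, the ridge estimator is $\hat B=(\bar S+\rho I_d)^{-1}\bar T$, where the bars denote averages over all $nk$ entries. The prediction risk of a matrix $B$ is

$$
\mathcal R(B)=\mathbb E\|y_{\rm new}\|^2-2\langle T_*,B\rangle+\langle B,S_*B\rangle ,
$$

with $S_*=\mathbb E[x_{\rm new}x_{\rm new}^\top]$ and $T_*=\mathbb E[x_{\rm new}y_{\rm new}^\top]$. Assume that $(S_*,T_*)\in\mathcal D_K$ and $\mathbb E\|y_{\rm new}\|^2<\infty$.

**Proposition 5.** *Let the surrogates satisfy (1), and let $\gamma_1,\gamma_2,\gamma_3\le1$. For a constant $C_\rho$ that depends only on $\rho$,*

$$
\big|\mathbb Eh\big(\sqrt n\,\mathcal R(\hat B(\mathcal Y))\big)-\mathbb Eh\big(\sqrt n\,\mathcal R(\hat B(\mathcal Z))\big)\big|\le C_\rho K^{12}n^{-1/2}.
$$

The calculation in [9, Appendix F.3] takes $p=O(d)$ and all matrix entries of size $O(d^{-1}(\log d)^{2c})$. It obtains the rate $O(n^{-1/2}d^9(\log d)^{24c})$. In that setting $K=O((\log d)^{2c})$, so Proposition 5 gives $O(n^{-1/2}(\log d)^{24c})$.

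---

# Appendices

**Appendix A** proves Theorem 1. **Appendix B** proves the other statements of Section 3. **Appendix C** proves Proposition 5.

## A. Proof of the main result

### A.1. Proof overview

Step 1 writes the effect of one block as a quadratic polynomial plus an error. Step 2 bounds the error. Step 3 sums over the blocks, and the polynomials cancel in expectation.

We use Taylor's inequality in the following form, which is the Lagrange remainder formula combined with Cauchy–Schwarz. If a real-valued function $u$ is $r$ times differentiable on a convex set containing $x$ and $x+v$, then

$$
\Big|u(x+v)-\sum_{j<r}\frac{\partial^ju(x)[v,\dots,v]}{j!}\Big|
\le\frac{\|v\|^r}{r!}\sup_{w\in[x,x+v]}\|\partial^ru(w)\| .\tag{T}
$$

### A.2. Proof of Theorem 1

*Step 1: A difference of squares.* Fix $i\le n$ and $V\in\{Y_i,Z_i\}$. Put $a:=f(W_i(0))$, $H_1:=\partial h(a)$ and $H_2:=\partial^2h(a)$, and let

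$$
\Delta:=f(W_i(V))-a,\qquad L:=D_if(W_i(0))[V],\qquad Q:=\tfrac12D_i^2f(W_i(0))[V,V].
$$

Define

$$
P_i(V):=H_1[L+Q]+\tfrac12H_2[L,L],\qquad R_i(V):=h(f(W_i(V)))-h(a)-P_i(V).
$$

Since $H_2$ is symmetric, $H_2[\Delta,\Delta]-H_2[L,L]=H_2[\Delta+L,\Delta-L]$. Hence

$$
R_i(V)=\Big(h(a+\Delta)-h(a)-H_1[\Delta]-\tfrac12H_2[\Delta,\Delta]\Big)
+\tfrac12H_2[\Delta+L,\Delta-L]+H_1[\Delta-L-Q].
$$

Applying (T) to the first term gives

$$
|R_i(V)|\le\tfrac16\gamma_3\|\Delta\|^3+\tfrac12\gamma_2\|\Delta+L\|\,\|\Delta-L\|+\gamma_1\|\Delta-L-Q\| .\tag{2}
$$

*Step 2: The size of the error.* Let $A_r:=\sum_{s\le q}\sup_{w\in[0,V]}\|D_i^rf_s(W_i(w))\|$, so that $\|A_r\|_{L_6}\le\alpha_r$ by the triangle inequality. We have $\|L\|\le A_1\|V\|$, and (T) applied to each coordinate of $f$ gives

$$
\|\Delta\|\le A_1\|V\|,\qquad\|\Delta-L\|\le\tfrac12A_2\|V\|^2,\qquad\|\Delta-L-Q\|\le\tfrac16A_3\|V\|^3 .
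$$

Substituting into (2),

$$
|R_i(V)|\le\tfrac16\big(\gamma_3A_1^3+3\gamma_2A_1A_2+\gamma_1A_3\big)\|V\|^3 .\tag{3}
$$

Each of the three terms is a product of at most six random factors in $L_6$. By Hölder's inequality,

$$
\mathbb E|R_i(V)|\le\lambda(n,k)\cdot\tfrac16\sqrt{\mathbb E\|V\|^6}.\tag{4}
$$

For $V=Z_i$, the factor $\frac16\sqrt{\mathbb E\|V\|^6}$ equals $k^{3/2}c_Z$ by definition. For $V=Y_i$, it is at most $k^{3/2}c_X$, since $\|Y_i\|^6\le k^2\sum_{j\le k}\|\phi_{ij}X_i\|^6$ by convexity.

*Step 3: Summing over blocks.* We have $W_1(Z_1)=\mathcal Z$, $W_i(Y_i)=W_{i+1}(Z_{i+1})$ and $W_n(Y_n)=\mathcal Y$. For each $i$, the value $h(a)$ is the same for both choices of $V$. Therefore

$$
h(f(\mathcal Y))-h(f(\mathcal Z))=\sum_{i\le n}\big(P_i(Y_i)-P_i(Z_i)\big)+\sum_{i\le n}\big(R_i(Y_i)-R_i(Z_i)\big).\tag{5}
$$

Here $P_i$ is a polynomial of degree at most two. Its coefficients are functions of $W_i(0)$, and so are independent of $(Y_i,Z_i)$. They are integrable, because $H_1$ and $H_2$ are bounded and the derivatives of $f$ at $W_i(0)$ are in $L_6$. Thus (1) gives $\mathbb EP_i(Y_i)=\mathbb EP_i(Z_i)$.

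The right-hand side of (5) is integrable. The two terms on the left are independent, so each of them is integrable by Fubini's theorem. Taking expectations and using (4),

$$
\big|\mathbb Eh(f(\mathcal Y))-\mathbb Eh(f(\mathcal Z))\big|\le nk^{3/2}\lambda(n,k)(c_X+c_Z).\qquad\blacksquare
$$

## B. Proofs of the variants

We keep the notation of Appendix A.2.

**Proof of Theorem 2.** We have $\|A_r\|_{L_m}\le\alpha_{r;m}$ for all $m\ge1$. In (3), take $\|V\|^3$ in $L_2$, and take the other factors of the three terms in $L_6$, $L_4$ and $L_2$, respectively. This gives (4) with $\lambda_2$ in place of $\lambda(n,k)$.

With $J:=D_if(W_i(0))$, the polynomial is $P_i(v)=H_1[Jv]+\frac12\langle C_i,vv^\top\rangle$, where

$$
C_i:=J^\top H_2J+\sum_{s\le q}(H_1)_s\,D_i^2f_s(W_i(0)).
$$

Its coefficients are integrable, and $\mathbb E\|C_i\|\le\mathbb E[\gamma_2A_1^2+\gamma_1A_2]\le\lambda_1$. Since the means of $Y_i$ and $Z_i$ agree, independence gives

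$$
|\mathbb EP_i(Y_i)-\mathbb EP_i(Z_i)|
=\tfrac12\big|\langle\mathbb EC_i,\operatorname{Var}Y_1-\operatorname{Var}Z_1\rangle\big|
\le\tfrac12\lambda_1\|\operatorname{Var}Y_1-\operatorname{Var}Z_1\| .
$$

Taking expectations in (5) completes the proof. $\blacksquare$

**Proof of Corollary 3.** Let $\mu$ be the midpoint of $\mathbb Ef(\mathcal Y)$ and $\mathbb Ef(\mathcal Z)$, so that $\|\mu\|\le\alpha_0$. For a symmetric matrix $M$ with $\|M\|=1$, take $h(y):=\langle y-\mu,M(y-\mu)\rangle$. The two means differ from $\mu$ by opposite vectors, so

$$
\mathbb Eh(f(\mathcal Y))-\mathbb Eh(f(\mathcal Z))=\langle M,\operatorname{Var}f(\mathcal Y)-\operatorname{Var}f(\mathcal Z)\rangle .
$$

Here $\gamma_3=0$ and $\gamma_2=2$. In Appendix A.2, the constant $\gamma_1$ serves only as a bound on $\|H_1\|$. Replace it by the random bound $\|H_1\|\le2(A_0+\alpha_0)$, whose $L_6$ norm is at most $4\alpha_0$. The last term of (3) then has five factors in $L_6$, and the coefficients of $P_i$ remain integrable. The proof therefore applies with $6\alpha_1\alpha_2+4\alpha_0\alpha_3$ in place of $\lambda(n,k)$. Maximizing over $M$ gives the claim. $\blacksquare$

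**Proof of Proposition 4.** The derivation of (2) holds for arbitrary vectors $L$ and $Q$. Choose $L=J_iV$ and $Q=0$. Then

$$
|R_i(V)|\le\tfrac16\gamma_3\varepsilon_1^3+\gamma_2\varepsilon_1\varepsilon_2+\gamma_1\varepsilon_2 .
$$

The variables $P_i(Y_i)$ and $P_i(Z_i)$ are bounded, and by (1) they have the same conditional expectation given $W_i(0)$. Now take expectations in (5). $\blacksquare$

## C. Derivation of the example

**Proof of Proposition 5.** We apply Proposition 4 to $f=\sqrt n\,\mathcal R\circ\hat B$. The symbol $\lesssim$ hides constants that depend only on $\rho$.

Fix $i$ and $V\in\{Y_i,Z_i\}$, and let $(S,T)\in\mathcal D_K$ be the average of the $k$ entries of $V$. Let $B_0$ and $B_1$ be the values of $\hat B$ at $W_i(0)$ and $W_i(V)$. Both have norm at most $K/\rho$. Let $M\succeq\rho I_d$ be the value of $\bar S+\rho I_d$ at $W_i(0)$.

Subtracting the equations that define $B_1$ and $B_0$ shows that $U:=B_1-B_0$ satisfies $(M+S/n)U=(T-SB_0)/n$. Put

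$$
U':=\tfrac1nM^{-1}(T-SB_0),\qquad\text{so that}\qquad U-U'=-\tfrac1nM^{-1}SU .
$$

Then $U'$ is linear in $V$, with coefficients determined by $W_i(0)$, and

$$
\|U\|\lesssim\min\{K,\,K^2/n\},\qquad\|U'\|\lesssim K^2/n,\qquad\|U-U'\|\lesssim K^3/n^2 .
$$

The matrix $G:=2(S_*B_0-T_*)$ is a function of $W_i(0)$ with $\|G\|\lesssim K^2$. Expanding the quadratic function $\mathcal R$ gives

$$
\Delta=\sqrt n\,\big(\langle G,U\rangle+\langle U,S_*U\rangle\big).
$$

Choose $J_iV:=\sqrt n\,\langle G,U'\rangle$. The hypotheses of Proposition 4 then hold with $\varepsilon_1\lesssim K^4n^{-1/2}$ and $\varepsilon_2\lesssim K^5n^{-3/2}$. The resulting bound is

$$
\lesssim\ K^{12}n^{-1/2}+K^9n^{-1}+K^5n^{-1/2}\ \lesssim\ K^{12}n^{-1/2}.\qquad\blacksquare
$$
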